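\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\PMG}{P_{\mathrm{MG}}}
\newcommand{\PR}{P_{\mathrm{R}}}
\newcommand{\PNR}{P_{\mathrm{NR}}}
\newcommand{\QMG}{Q_{\mathrm{MG}}}
\newcommand{\QR}{Q_{\mathrm{R}}}
\newcommand{\QNR}{Q_{\mathrm{NR}}}

\title{\textbf{A short proof of the factor-four bound for a non-reversible mixture sampler}}
\author{Claude}
\date{Autonomous unpublished manuscript}

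\begin{document}

\maketitle

\begin{abstract}
The marginal Gibbs sampler is a standard tool for Bayesian mixture models. Ascolani, Manildo and Zanella proposed a non-reversible alternative and proved that, at equal cost, its asymptotic variance is at most four times that of the Gibbs sampler, up to an additive term. We give a short, self-contained proof of their theorem. Whatever its velocity, the non-reversible chain can cross each edge of the state space in exactly one direction, and a Dirichlet form does not see which. Jensen's inequality therefore removes the velocity, and both inequalities of the theorem follow by expanding one square. The proof does not compute the time reversal of the sampler, builds no symmetrized kernel and invokes no outside comparison theorem. It covers every target distribution and every refresh rate, including those that make the chains reducible.
\end{abstract}

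\noindent
\textbf{Key words:} MCMC, mixture models, lifted Markov chains, Dirichlet forms, Peskun ordering, asymptotic variance

\section{Introduction}

\subsection{Finite mixtures and the marginal Gibbs sampler}

Fix $n\geq 1$ and $K\geq 2$, and write $[K]=\{1,\dots,K\}$. In a Bayesian mixture with $K$ components, each of $n$ observations carries a label $c_i\in[K]$. Integrating out the weights and the component parameters leaves a posterior distribution $\pi$ for $c=(c_1,\dots,c_n)$. Its form plays no role here, so $\pi$ will be an arbitrary probability distribution on $[K]^n$. All the samplers below stay in the support $\sC=\{c:\pi(c)>0\}$ when started there, and we restrict them to it.

Let $n_k(c)$ be the number of labels equal to $k$, and let $(c_{-i},\ell)$ be $c$ with its $i$-th label replaced by $\ell$. We call $c,c'\in\sC$ \emph{neighbours} if they differ in exactly one coordinate. The marginal Gibbs sampler $\PMG$ redraws a uniformly chosen label from its full conditional. Thus it only moves between neighbours, and for $c'=(c_{-i},\ell)\neq c$
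\begin{equation}\label{eq:MG}
\pi(c)\PMG(c,c')=\frac{\pi(c)\,\pi(c')}{n\sum_{j=1}^K\pi\big((c_{-i},j)\big)}\,.
\end{equation}
The right-hand side is symmetric in $c$ and $c'$, so $\PMG$ is $\pi$-reversible.

\subsection{The factor-four bound and its proof}

To counter the random-walk behaviour of $\PMG$, \citet{AMZ} introduced a reversible kernel $\PR$ that acts on pairs of clusters, and a lifted version $\PNR$ with one velocity for each pair. Their Theorem 1, restated as Theorem \ref{thm:main} below, has two parts: after adjusting for cost, $\PNR$ is at least as efficient as $\PR$, and $\PR$ loses at most a factor of four against $\PMG$.

The original proof (Sections B and C.3 of their supplement) treats the two parts by different means. For the first, it computes the adjoint of a general mixture of lifted kernels and forms the symmetrization of $\PNR$ on the extended space. It then shows that this new kernel acts as $\PR$ on functions of $c$, applies a theorem of \citet{CH} on antisymmetric perturbations, and passes to lazy kernels with a further lemma. For the second, it bounds the transition probabilities and applies the quantitative Peskun theorem in \citet[Theorem 2]{Z}.

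We keep the bound on transition probabilities and replace the other steps by two short calculations. The first shows that the Dirichlet form of $\PNR$ at a function $u$ is at least that of $\PR$ at the average of $u$ over the velocities (Lemma \ref{lem:NR}). The second turns any inequality of this type into a bound on asymptotic variances (Lemma \ref{lem:general}). It allows two state spaces and a multiplicative constant, so it gives both parts of the theorem.

\subsection{Related literature}

\textbf{Lifted samplers. }
The speed-up that lifting can produce was analysed by \citet{DHN}. \citet{AL} order the asymptotic variances of kernels whose adjoint is their conjugate by an involution, and \citet{GM} use this to obtain a factor-two guarantee for a broad class of lifted samplers. \citet{BGZ} describe velocities through orientations of edges, as we do, and compare their continuous-time dynamics with the process generated by the symmetric part of the generator.

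\medskip\noindent
\textbf{Comparison through Dirichlet forms. }
For two reversible kernels the method goes back to \citet{P}, \citet{CPS} and \citet{T}. Finite non-reversible chains were compared with their symmetrizations by \citet{SGS} and \citet{CH}. The result closest to Lemma \ref{lem:general} is Theorem 4.4 of \citet{HM}. It compares a non-reversible kernel with a reversible one on the same space, under a spectral radius condition, and is derived from an inf--sup formula. The square expanded in our proof is the one behind the classical variational formula for the inverse of a positive operator; see \citet[Chapter 4]{KLO} and \citet{AV}. None of these tools is new. Our contribution is to apply them across the two state spaces, through the velocity average, which makes the analysis of the reversed chain unnecessary.

\subsection{Structure of the paper}

Section \ref{sec:samplers} recalls the samplers and states one lemma for each. Section \ref{sec:var} states the theorem, and Section \ref{sec:disc} discusses the scope of the argument. Appendix \ref{app:general} contains the general comparison lemma and Appendix \ref{app:proofs} the remaining proofs.

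\section{The samplers}\label{sec:samplers}

\subsection{The reversible sampler on pairs of clusters}

Let $\sK=\{(k,\ell)\in[K]^2:k<\ell\}$, and for $k\neq\ell$ put
\[
p_c(k,\ell)=\frac{n_k(c)+n_\ell(c)}{(K-1)n}\,.
\]
These weights sum to one over $\sK$. Both samplers of \citet{AMZ} are built from the step in Algorithm \ref{alg:attempt}.

\begin{algorithm}[htbp]
\caption{An attempt from cluster $k$ to cluster $\ell$ at the state $c$}\label{alg:attempt}
\begin{algorithmic}
\State If $n_k(c)=0$, the attempt fails.
\State Otherwise draw $i$ uniformly from $\{j:c_j=k\}$ and let $c'=(c_{-i},\ell)$. With probability
\[
\min\left\{1,\ \frac{n_k(c)}{n_\ell(c)+1}\,\frac{\pi(c')}{\pi(c)}\right\}
\]
the attempt succeeds and $c$ is replaced by $c'$. If not, it fails.
\State A failed attempt leaves $c$ unchanged.
\end{algorithmic}
\end{algorithm}

The kernel $\PR$ draws $(k,\ell)\in\sK$ from $p_c$ and makes one attempt, from $k$ to $\ell$ or from $\ell$ to $k$ according to a fair coin.

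Let $c$ and $c'$ be neighbours, with the move $c\to c'$ changing a label from $k$ to $\ell$. We define the \emph{flux}
\begin{equation}\label{eq:flux}
\phi(c,c')=p_c(k,\ell)\,\min\left\{\frac{\pi(c)}{n_k(c)},\ \frac{\pi(c')}{n_\ell(c')}\right\}.
\end{equation}
Since $n_\ell(c')=n_\ell(c)+1$, this equals $\pi(c)p_c(k,\ell)$ times the probability that an attempt from $k$ to $\ell$ takes $c$ to $c'$. In particular
\begin{equation}\label{eq:R}
\pi(c)\PR(c,c')=\tfrac12\,\phi(c,c').
\end{equation}
The next lemma is the transition probability bound of \citet{AMZ}, written in symmetric form.

\begin{lemma}\label{lem:R}
For all neighbours $c,c'$ we have $\phi(c,c')=\phi(c',c)$, so that $\PR$ is $\pi$-reversible. Moreover, $\pi(c)\PMG(c,c')\leq (K-1)\,\phi(c,c')$.
\end{lemma}

\subsection{The non-reversible sampler}

Let $\sV=\{-1,+1\}^{\sK}$ be the set of velocities, and let $\tilde\pi(c,v)=\pi(c)/|\sV|$ on $\sC\times\sV$. From $(c,v)$, the lifted kernel $L$ draws $(k,\ell)\in\sK$ from $p_c$. It then makes an attempt from $k$ to $\ell$ if $v_{k,\ell}=+1$, and from $\ell$ to $k$ if $v_{k,\ell}=-1$. A success leaves $v$ unchanged, while a failure reverses the sign of $v_{k,\ell}$. Given $\xi\in[0,n]$, the refresh kernel $F$ keeps $c$ and, with probability $\xi/n$, redraws $v$ uniformly. The non-reversible sampler is
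\[
\PNR=FLF.
\]

We say that $v$ \emph{allows} a move between neighbours if the move changes a label in the direction that $v$ prescribes for the pair of clusters involved. Then
\begin{equation}\label{eq:L}
\tilde\pi(c,v)\,L\big((c,v),(c',v)\big)=\frac{\phi(c,c')}{|\sV|}\qquad\text{if $v$ allows $c\to c'$,}
\end{equation}
and \emph{every $v$ allows exactly one of the two moves $c\to c'$ and $c'\to c$}.

For a kernel $P$ with invariant distribution $\mu$ on a finite set, the Dirichlet form is
\begin{equation}\label{eq:dirichlet}
\sE(u,P)=\langle u,(I-P)u\rangle_\mu=\frac12\sum_{x,y}\mu(x)P(x,y)\,[u(x)-u(y)]^2 ,
\end{equation}
where $\langle\cdot,\cdot\rangle_\mu$ is the inner product of $L^2(\mu)$. The second equality uses only invariance. For $u:\sC\times\sV\to\R$ we write
\[
\bar u(c)=\frac{1}{|\sV|}\sum_{v\in\sV}u(c,v),
\]
and we regard functions on $\sC$ also as functions on $\sC\times\sV$ that do not depend on $v$.

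\begin{lemma}\label{lem:NR}
The kernel $\PNR$ is $\tilde\pi$-invariant, and $\sE(\bar u,\PR)\leq\sE(u,\PNR)$ for every $u:\sC\times\sV\to\R$.
\end{lemma}

\section{Comparison of asymptotic variances}\label{sec:var}

A step of $\PMG$ costs $K$ evaluations of a predictive density, and a step of $\PR$ or $\PNR$ costs two. \citet{AMZ} therefore compare the lazy kernels
\[
\QMG=\tfrac1K\PMG+\left(1-\tfrac1K\right)I,\qquad \QR=\tfrac12(\PR+I),\qquad \QNR=\tfrac12(\PNR+I).
\]
For a stationary chain $\{X_t\}_{t\geq0}$ with kernel $Q$, let $\gamma_t=\Cov(g(X_0),g(X_t))$. The asymptotic variance of $g$ is
\begin{equation}\label{eq:var}
\Var(g,Q)=\lim_{T\to\infty}\frac1T\,\Var\left(\sum_{t=1}^Tg(X_t)\right)
=\gamma_0+2\lim_{\lambda\uparrow1}\sum_{t=1}^\infty\lambda^t\gamma_t\ \in[0,\infty].
\end{equation}
Both limits exist and agree for any finite chain with positive diagonal whose invariant distribution has full support. Indeed, such a chain splits into closed irreducible aperiodic classes, on each of which it converges geometrically \citep[Theorem 4.9]{LP}. So $\gamma_t$ tends geometrically to a nonnegative limit. If that limit is zero, both expressions in \eqref{eq:var} equal $\gamma_0+2\sum_{t\geq1}\gamma_t$, and otherwise both are infinite.

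\begin{theorem}[\citealp{AMZ}, Theorem 1]\label{thm:main}
For every probability distribution $\pi$ on $[K]^n$, every $\xi\in[0,n]$ and every $g:[K]^n\to\R$,
\begin{equation}\label{eq:main}
\Var(g,\QNR)\leq\Var(g,\QR)\leq4\,\Var(g,\QMG)+3\,\Var_\pi(g).
\end{equation}
\end{theorem}

The auxiliary lemmas in the original proof are stated for irreducible kernels, and irreducibility can fail when $\pi$ has zeros. The proof in Appendix \ref{app:proofs} needs no such assumption.

\begin{remark}\label{rmk:sharp}
The proof gives \eqref{eq:main} with $4$ and $3$ replaced by $\kappa=4(K-1)/K$ and $\kappa-1$, a refinement that can also be read off the original computation. This $\kappa$ is optimal for every $n$ and $K$. To see it, put mass $\epsilon\leq1/2$ on $c=(2,2,\dots,2)$ and mass $1-\epsilon$ on $c'=(1,2,\dots,2)$. Then $\QR(c,c')=1/(4(K-1)n)$ and $\QMG(c,c')=(1-\epsilon)/(Kn)$. Either two-state kernel $Q$ has second eigenvalue $1-Q(c,c')/(1-\epsilon)$, whence
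\[
\Var(g,Q)+\Var_\pi(g)=\frac{2(1-\epsilon)\Var_\pi(g)}{Q(c,c')}\,.
\]
For nonconstant $g$, the values of this quantity for $\QR$ and $\QMG$ have ratio $(1-\epsilon)\kappa$, which tends to $\kappa$ as $\epsilon\to0$.
\end{remark}

\section{Discussion}\label{sec:disc}

The first inequality in \eqref{eq:main} rests on two features of the sampler: the flux is symmetric, and each velocity allows each edge in exactly one direction. The number of velocities plays no role, and the dependence of $p_c$ on the state enters only through the symmetry of $\phi$. The formula for $\phi$ is otherwise needed only for the constant in the second inequality.

Like the original argument, ours bounds what can be lost by using $\PNR$ and does not quantify what can be gained. The scaling limits in \citet{AMZ}, which address the gain, and their extension to random partition models are separate results that we have not revisited.

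\appendix

\section{A general comparison result}\label{app:general}

In this section $\sV$ is any nonempty finite set, with $\tilde\pi$ and $\bar u$ defined as before. If $\sV$ is a single point, then $\sC\times\sV$ is identified with $\sC$ and $\bar u=u$.

\begin{lemma}\label{lem:general}
Let $Q$ be a $\tilde\pi$-invariant kernel on $\sC\times\sV$ and $R$ a $\pi$-reversible kernel on $\sC$, both with positive diagonal. Let $a\geq1$, and suppose that $\sE(\bar u,R)\leq a\,\sE(u,Q)$ for all $u:\sC\times\sV\to\R$. Then for every $g:\sC\to\R$
\[
\Var(g,Q)\leq a\,\Var(g,R)+(a-1)\Var_\pi(g).
\]
\end{lemma}

\begin{proof}
We may assume that $g$ has mean zero. All inner products are in $L^2(\tilde\pi)$, and they reduce to those of $L^2(\pi)$ for functions of $c$. Fix $\lambda\in(0,1)$ and set
\[
u=(I-\lambda Q)^{-1}g,\qquad B=I-\lambda R,\qquad f=B^{-1}g .
\]
The operator $B$ is self-adjoint and positive. From $\|\bar u\|\leq\|u\|$, the hypothesis and $a\geq1$ we get
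\[
\langle\bar u,B\bar u\rangle=(1-\lambda)\|\bar u\|^2+\lambda\,\sE(\bar u,R)
\leq a\,\langle u,(I-\lambda Q)u\rangle=a\,\langle g,u\rangle .
\]
Since $g$ does not depend on $v$, we have $\langle g,\bar u\rangle=\langle g,u\rangle$. Therefore
\[
0\leq\big\langle\bar u-af,\,B(\bar u-af)\big\rangle
=\langle\bar u,B\bar u\rangle-2a\langle g,u\rangle+a^2\langle g,f\rangle
\leq a^2\langle g,f\rangle-a\langle g,u\rangle ,
\]
that is, $\langle g,u\rangle\leq a\langle g,f\rangle$. Now let $\lambda\uparrow1$. By \eqref{eq:var}, $2\langle g,u\rangle=2\sum_{t\geq0}\lambda^t\langle g,Q^tg\rangle$ tends to $\Var(g,Q)+\Var_\pi(g)$, and likewise $2\langle g,f\rangle$ tends to $\Var(g,R)+\Var_\pi(g)$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:R}}

\begin{proof}
Let $c\to c'$ change a label from $k$ to $\ell$, so that $c'\to c$ changes it from $\ell$ to $k$. The number $m=n_k(c)+n_\ell(c)$ equals $n_k(c')+n_\ell(c')$. Hence $p_c(k,\ell)=p_{c'}(\ell,k)$, and \eqref{eq:flux} is symmetric. Reversibility follows from \eqref{eq:R}.

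The sum in \eqref{eq:MG} is at least $\max\{\pi(c),\pi(c')\}$, while $n_k(c)$ and $n_\ell(c')$ are at most $m$. Thus
\[
\pi(c)\PMG(c,c')\leq\frac{\min\{\pi(c),\pi(c')\}}{n}
\leq\frac mn\min\left\{\frac{\pi(c)}{n_k(c)},\frac{\pi(c')}{n_\ell(c')}\right\}=(K-1)\,\phi(c,c').\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:NR}}

\begin{proof}
Invariance follows from the usual skew detailed balance argument. Run one step of $L$ from $\tilde\pi$. Fix $(c,v)$ and $d\in\sK$, and let $v^d$ be $v$ with its $d$-th sign reversed. A step that draws $d$ ends at $(c,v)$ either by a success from some $(c',v)$ or by a failure from $(c,v^d)$. For the pair $d$, the moves into $c$ allowed by $v$ are exactly the reversals of the moves out of $c$ allowed by $v^d$. So, by \eqref{eq:L} and the symmetry of $\phi$, the first case is as likely as starting at $(c,v^d)$, drawing $d$ and succeeding. The two cases together then have probability $\tilde\pi(c,v^d)p_c(d)=\tilde\pi(c,v)p_c(d)$. Summing over $d$ gives $\tilde\pi L=\tilde\pi$. Since $F$ is $\tilde\pi$-reversible, $\PNR$ is $\tilde\pi$-invariant too.

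Next, in the sum \eqref{eq:dirichlet} for $\sE(u,L)$, discard the terms that come from failed attempts. For each $v$ and each unordered pair $\{c,c'\}$ of neighbours exactly one term is left, and its value does not depend on which direction $v$ allows. By \eqref{eq:L}, Jensen's inequality and \eqref{eq:R},
\begin{equation}\label{eq:key}
\begin{aligned}
\sE(u,L)&\geq\frac12\sum_{\{c,c'\}}\phi(c,c')\,\frac1{|\sV|}\sum_{v\in\sV}[u(c,v)-u(c',v)]^2\\
&\geq\frac12\sum_{\{c,c'\}}\phi(c,c')\,[\bar u(c)-\bar u(c')]^2=\sE(\bar u,\PR).
\end{aligned}
\end{equation}
Finally, $Fu=(1-\xi/n)u+(\xi/n)\bar u$, so $F$ is a self-adjoint contraction and $\overline{Fu}=\bar u$. Applying \eqref{eq:key} to $Fu$ gives
\[
\sE(u,\PNR)=\|u\|^2-\langle Fu,LFu\rangle\geq\sE(Fu,L)\geq\sE(\bar u,\PR).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Passing to $\QR$ and $\QNR$ halves both Dirichlet forms in Lemma \ref{lem:NR}, so $\sE(\bar u,\QR)\leq\sE(u,\QNR)$ for all $u$. Lemma \ref{lem:general} with $Q=\QNR$, $R=\QR$ and $a=1$ gives the first inequality in \eqref{eq:main}.

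With $\kappa=4(K-1)/K$, Lemma \ref{lem:R} and \eqref{eq:R} show that for all neighbours $c,c'$
\[
\pi(c)\QMG(c,c')\leq\frac{K-1}{K}\,\phi(c,c')=\kappa\,\pi(c)\QR(c,c').
\]
By \eqref{eq:dirichlet}, $\sE(h,\QMG)\leq\kappa\,\sE(h,\QR)\leq4\,\sE(h,\QR)$ for all $h:\sC\to\R$. Lemma \ref{lem:general} with $\sV$ a single point, $Q=\QR$, $R=\QMG$ and $a=4$ gives the second inequality in \eqref{eq:main}. Taking $a=\kappa$ instead gives the refinement in Remark \ref{rmk:sharp}.
\end{proof}

\end{document}
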